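# Learning Sparse Linear Dynamics from Logarithmically Many Snapshots

Claude

*Autonomous unpublished manuscript*

## Abstract

Many dynamical systems are observed only through independent snapshots of their steady state. For linear stochastic dynamics, existing guarantees for recovering the directed interaction graph from such data are limited. They require either an irrepresentability condition, or independent noise, higher moments and generic parameters in a fixed dimension.

We give an algorithm that recovers the graph of a $d$-dimensional system of bounded in-degree from $O(\log d)$ snapshots in time $\tilde O(d^3)$. Apart from bounds on scales and edge weights, it requires only that each node receives some jumps of its own. Cycles, arbitrarily dependent noise and infinite means are allowed. If $\beta$ is the smallest edge weight, the optimal sample size is $\exp(\beta^{-\Theta(1)})\log d$, and for stable noise $\mathrm{poly}(1/\beta)\log d$ samples suffice.

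For independent noise we also show that the steady state determines the whole drift matrix up to time scale, outside one explicit configuration involving stable noise. This exception occurs in every dimension $d\ge2$.

## 1 Introduction

Snapshot data are common in the sciences. Sequencing a cell destroys it, so gene regulation has to be inferred from many cells that are each seen once. A standard model [7, 18] treats the observations as independent draws from the stationary law of
$$dX_s=MX_s\,ds+dL_s, \tag{1}$$
where $L$ is a Lévy process. The object of interest is the directed graph with an edge $j\to i$ whenever $M_{ij}\neq0$ and $i\ne j$. This graph may contain feedback loops.

Several recent works ask what snapshots reveal about $M$ [5, 6, 13]. Gaussian noise of unknown covariance hides the graph completely, since every Gaussian law is stationary for $M=-I$. With independent non-Gaussian noise, generic drift matrices are identifiable [13], but a generic statement gives no uniform bound on the sample size. To our knowledge, it has remained open whether the graph of an arbitrary sparse drift can be learned in high dimension.

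We show that it can, provided each node has *private jumps*, meaning jumps of $L$ that move this node alone. The method works with the characteristic function (cf) of a snapshot. The cf determines a Lévy measure (Section 2), which records how long the system's response to a jump spends in each region of space (Section 3). After a private jump at $j$, coordinate $i$ leaves the interval $[-\tau,\tau]$ in time of order $\tau$ if $j\to i$ is an edge. Otherwise it needs time of order at least $\sqrt\tau$. We turn this difference into a test that no other noise source can mislead (Section 4), and illustrate it on networks with hidden shocks (Section 5).

Our contributions are the following.

- **Learning.** We recover the graph, and the ratios between the weights of edges that leave a common node, from $O(\log d)$ snapshots in polynomial time (Theorem 4.5). The guarantee is uniform. It needs no genericity, faithfulness, irrepresentability, acyclicity or independence of the noise.
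- **Sample complexity.** A factor exponential in a power of $1/\beta$ is necessary in general (Theorem 4.6). It becomes polynomial for stable noise (Theorem 4.7).
- **Identification.** The graph is identifiable for every drift matrix (Theorem 4.1). With independent jumps so are the weights, up to time scale, unless two nodes form a *resonant pair* (Theorem 4.3).

### 1.1 Related work

Three lines of work are relevant: covariance methods for snapshots, non-Gaussian identifiability, and estimation in the cf domain.

Fitch [7] and Varando and Hansen [18] proposed estimating $M$ from the stationary covariance. Dettling et al. [6] proved that the weights are identifiable when the graph is given and has no two-cycles and the noise covariance is known. The closest finite-sample result is that of Dettling, Drton and Kolar [5]. They prove support recovery for a lasso under an irrepresentability condition, and show that this condition is hard to satisfy. Other approaches use richer data, namely trajectories [1] or interventions [10, 14].

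The closest identifiability result is due to Recke and Hansen [13], in the tradition of independent component analysis [4] and non-Gaussian causal discovery [17]. They assume that the noise cumulants of orders $2$ and $r$ are diagonal with nonzero diagonal entries. For connected graphs with all self-loops, they show that generic drifts are identified up to scale, and they give an asymptotically normal estimator in fixed dimension. They ask whether identification can fail on a connected graph. Section 7.2 shows that it can. Heavy tails have also been used to order static acyclic models [8].

Bickson and Guestrin [2] treat heavy-tailed linear graphical models in the cf domain, where one marginalizes by setting frequencies to zero. Our statistic uses this operation. Estimating integrals against a Lévy measure from the empirical cf is a known technique [12]. Our greedy step uses the standard analysis of submodular coverage [11]; see [3] for greedy structure learning in Ising models. Non-uniqueness of the exponent of an operator-stable law, a relative of our resonant pairs, is studied in [9].

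## 2 Infinitely divisible distributions

A *Lévy measure* is a measure $\nu$ on $\mathbb R^d\setminus\{0\}$ with $\int\min(\|x\|^2,1)\,d\nu<\infty$. An infinitely divisible law has a uniquely determined Gaussian covariance $\Gamma$ and Lévy measure $\nu$ [15, Thm. 8.1]. Its cf $\varphi$ satisfies
$$\Psi(t):=-\log|\varphi(t)|=\tfrac12t^\top\Gamma t+\int(1-\cos\langle t,x\rangle)\,\nu(dx). \tag{2}$$
Since $1-\cos y=\frac12|e^{\mathrm iy}-1|^2$, the triangle inequality gives
$$\sqrt{\Psi(t+t')}\le\sqrt{\Psi(t)}+\sqrt{\Psi(t')}. \tag{3}$$

**Definition 2.1.** A Lévy measure is *$a$-stable*, for $0<a<2$, if $\nu(cA)=c^{-a}\nu(A)$ for all $c>0$ and Borel sets $A$. On the line, this means that its density on each half-line is a multiple of $|r|^{-1-a}$.

To avoid a clash of terms, we call a matrix *Hurwitz* if all its eigenvalues have negative real part. The letters $c$ and $C$ denote positive absolute constants.

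## 3 The snapshot model

**Definition 3.1.** A *model* consists of a Hurwitz matrix $M\in\mathbb R^{d\times d}$, $d\ge2$, and a Lévy process $L$ whose Lévy measure $\rho$ satisfies $\int\log^+\|x\|\,d\rho<\infty$. A *snapshot* is a draw from the stationary law of (1).

Put $\lambda_j(B)=\rho(\{re_j:r\in B\})$. Node $j$ *has private jumps* if $\lambda_j\ne0$. The model *has independent jumps* if $\rho$ is carried by the coordinate axes.

If the coordinates of $L$ are independent and non-Gaussian, both properties hold. Private jumps persist when any independent Lévy process is added to $L$.

**Proposition 3.2** [16, Thm. 4.1]. *The stationary law exists and is unique. It is the law of $\int_0^\infty e^{sM}dL_s$, and it is infinitely divisible. With $\kappa(t)=-\log|Ee^{\mathrm i\langle t,L_1\rangle}|$,*
$$\Psi(t)=\int_0^\infty\kappa(e^{sM^\top}t)\,ds,\qquad \nu(A)=\int_0^\infty\rho(e^{-sM}A)\,ds. \tag{4}$$

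From now on $\Psi$ and $\nu$ refer to the snapshot law. A change of variables in (4) gives, for $s\ge0$,
$$\nu(e^{sM}A)=\nu(A)+\int_0^s\rho(e^{tM}A)\,dt\ \ge\ \nu(A). \tag{5}$$
So moving a set along the flow never lowers its mass, whatever the noise is.

**Definition 3.3.** Let $\Delta\ge1$, $R\ge2$ and $\alpha,\beta\in(0,1]$. The class $\mathcal C(\Delta,\beta,R,\alpha)$ consists of the models that satisfy the following.

- **(A1)** All entries of $M$ have modulus at most 1. Each node has at most $\Delta$ parents, and each edge has $|M_{ij}|\ge\beta$.
- **(A2)** $\lambda_j(\{1/R\le|r|\le R\})\ge1/R$ for every $j$.
- **(A3)** $\Psi(te_k)\le R|t|^\alpha$ for every $k$ and $|t|\le1$.

Condition (A3) bounds the scale of each observed coordinate. It holds for a suitable $R$ whenever the moments $E|X_k|^\alpha$ are bounded, by (3) and the inequality $1-|\varphi(te_k)|^2\le4|t|^\alpha E|X_k|^\alpha$. The exponent $\alpha$ can be arbitrarily small.

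## 4 Main result: exact identification and learning from samples

We first describe what the snapshot law determines, and then what a finite sample determines. All proofs are in the supplementary material.

### 4.1 Exact identification of the graph

**Theorem 4.1.** *Let two models with drifts $M$ and $N$ have the same snapshot law, and let every node have private jumps in both. Then $\operatorname{span}(e_j,Me_j)=\operatorname{span}(e_j,Ne_j)$ for all $j$. In particular the two graphs are equal, and so are the ratios between the weights of edges that leave a common node.*

### 4.2 Exact identification of the weights

Snapshots cannot reveal the speed of the clock, and non-interacting subsystems can have different clocks. With independent jumps there is only one further obstruction.

**Definition 4.2.** Nodes $i\neq j$ form a *resonant pair* if there are $a\in(0,2)$, $\omega>0$, $k\ge2$ and nonzero vectors $v_0,\dots,v_{k-1}$ such that:

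- $\lambda_i$ and $\lambda_j$ are $a$-stable;
- $Mv_l=-\omega(l+1/a)v_l$ for every $l$;
- $e_j=\sum_lv_l$, and $e_i$ is a multiple of $\sum_ly^lv_l$ for some $y<0$.

In a resonant pair, $e_i$ and $e_j$ generate the same $M$-invariant subspace, so each of the two nodes is reachable from the other. Hence there is no resonant pair if the graph is acyclic. There is also none if at most one $\lambda_j$ is exactly stable.

**Theorem 4.3.**

*(a) In the setting of Theorem 4.1, suppose that both models have independent jumps and that the first has no resonant pair. Then $N=M\operatorname{diag}(c_1,\dots,c_d)$, where the $c_j$ are positive and constant on each weakly connected component of the graph.*

*(b) For every $d\ge2$ and $a\in(0,2)$ there is a continuum of models that share one snapshot law and have pairwise non-proportional drifts. Each has a complete graph and independent symmetric $a$-stable noise.*

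### 4.3 Learning from samples

Fix an accuracy $\epsilon\in(0,1]$ and a sufficiently large absolute constant $C_0$. Put
$$D=\Delta+1,\qquad K=(2D)^{2/\alpha},\qquad \Lambda=\frac{KR}{\beta\epsilon},\qquad \theta=\Lambda^{-C_0},\qquad \zeta=\theta^{11/2}.$$

A *probe* at node $j$ is a vector $b$ with at most two nonzero entries, $b_j=0$ and $\|b\|_1\le1$. Its *slope* is $\langle b,Me_j\rangle$. For example, the slope of $e_i$ is $M_{ij}$.

Let $w(y)=(\sin y/y)^6$. For $S\subseteq[d]\setminus\{j\}$, define the *score*
$$T(S)=\int g_S\,d\nu,\qquad g_S(x)=\big(1-w(x_j)\big)^4\;w\!\Big(\frac{\langle b,x\rangle}{\theta^{10}}\Big)\prod_{k\in S}w\!\Big(\frac{x_k}{\theta^3}\Big). \tag{6}$$
This is a smoothed mass of a thin slab around $\langle b,x\rangle=0$, restricted to points where $x_j$ is not small and the coordinates in $S$ are small.

**Theorem 4.4.** *Consider a model in $\mathcal C(\Delta,\beta,R,\alpha)$ and a probe with slope $\sigma$.*

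*(a) If $|\sigma|\le\theta^5$, then $T(S)\ge6\zeta$ for every $S$ with $|S|\le1/\theta$.*

*(b) If $|\sigma|\ge\epsilon\beta^2/2$, then $T(S^*)\le\zeta$ for some $S^*$ with $|S^*|\le2D$.*

The score can be read from the cf. The function $w$ is the cf of a sum $W$ of six independent uniform variables on $[-1,1]$. With independent copies of $W$, define for $p=0,\dots,4$ the sparse random frequency
$$\xi_p=(W_1+\dots+W_p)e_j+\theta^{-10}W_0\,b+\theta^{-3}\sum_{k\in S}W'_ke_k.$$
Expanding the fourth power gives $g_S(x)=\sum_p(-1)^p\binom4pE\cos\langle\xi_p,x\rangle$. The alternating sum annihilates affine functions of $p$, and $E\,\xi_p^\top\Gamma\xi_p$ is affine in $p$. So (2) yields
$$T(S)=-\sum_{p=0}^4(-1)^p\binom4pE\,\Psi(\xi_p). \tag{7}$$

The estimate $\hat T(S)$ replaces $\Psi$ in (7) by $-\log|\hat\varphi|$, where $\hat\varphi$ is the empirical cf. It replaces each expectation by an average over $J=\Lambda^{O(1)}\log(d/\delta)$ draws, where $\delta$ is the allowed failure probability.

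> **Algorithm 1: Slab-Test$(j,b)$.**
> Start with $S=\emptyset$. Repeat $m=\lceil2D\log(7R/\zeta)\rceil$ times, or until no index is left: add to $S$ the index $k\notin S\cup\{j\}$ that minimizes $\hat T(S\cup\{k\})$.
> Return *steep* if $\hat T(S)\le4\zeta$, and *flat* otherwise.

> **Algorithm 2: Learn-Graph.**
> For all $i\ne j$, report the edge $j\to i$ if Slab-Test$(j,e_i)$ returns *steep*.
> For every two reported edges $j\to i$ and $j\to k$, test the probes $\frac\beta2(e_i-ye_k)$ with $y\in\theta^5\mathbb Z\cap[-1/\beta,1/\beta]$. Estimate $M_{ij}/M_{kj}$ by any $y$ whose test returns *flat*.

The next theorem is the main result of the paper.

**Theorem 4.5.** *For every model in $\mathcal C(\Delta,\beta,R,\alpha)$, given*
$$n\ge\exp(\Lambda^{C})\log(d/\delta)$$
*snapshots, Algorithm 2 returns the exact graph and all the ratios within $\epsilon$, with probability at least $1-\delta$. It uses at most $\Lambda^Cd^3n\log(d/\delta)$ arithmetic operations and elementary function evaluations.*

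Both factors in the sample size are needed.

**Theorem 4.6.** *There are absolute constants $c,\beta_0>0$ with the following property. For $\beta\le\beta_0$ and $d\ge4$, any estimator that finds the graph of every model in $\mathcal C(1,\beta,2,1)$ with probability at least $2/3$ needs*
$$n\ge\exp(c\beta^{-2/3})\log d.$$

This class is contained in every $\mathcal C(\Delta,\beta,R,\alpha)$. So for fixed $\Delta,R,\alpha$ and small $\beta$, the sample complexity of graph recovery is $\exp(\beta^{-\Theta(1)})\log d$.

### 4.4 Learning with stable noise

The exponential factor arises because the cf is tiny at high frequencies. For stable jumps, its values there can be computed from its values at low frequencies.

**Theorem 4.7.** *Suppose in addition that $\rho$ is $a$-stable with known index $a$. The Gaussian part of $L$ remains unknown. With a modified estimate $\hat T$, the conclusions of Theorem 4.5 hold for*
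$$n\ge(2-a)^{-2}\Lambda^{C/\alpha}\log(d/\delta).$$

## 5 Application: networks with hidden common shocks

Consider a network in which the load at each node decays at unit rate and is influenced by at most $\Delta$ other nodes. Write $M=-I+A$, where $A$ has zero diagonal, $\sum_j|A_{ij}|\le1/2$, and nonzero entries of modulus at least $\beta$. Let
$$L=Z+BZ'+G.$$
Here $Z$ and $Z'$ consist of independent standard Cauchy processes. The unknown matrix $B$ spreads any number of hidden shocks over the network, and its rows have $\ell_1$ norm at most 1. The process $G$ is an independent Brownian motion with arbitrary correlations and variances at most 1.

The snapshots have no mean, so covariance and cumulant methods do not apply. Every pair of nodes may also be confounded.

Since $\|e^{sM^\top}e_k\|_1\le e^{-s/2}$, formula (4) gives $\Psi(te_k)\le4|t|+t^2/2$. Moreover $\lambda_j(dr)\ge dr/(\pi r^2)$. The model therefore lies in $\mathcal C(\Delta,\beta,5,1)$, and its jumps are 1-stable. By Theorem 4.7, the directed graph is recovered from $(2\Delta/\beta)^{O(1)}\log(d/\delta)$ snapshots, in time polynomial in $d$, $1/\beta$ and $\log(1/\delta)$.

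## 6 Conclusion and future work

Private jumps make the graph of a linear system identifiable from its steady state, and they make sparse graphs learnable from logarithmically many snapshots. Neither cycles nor dependent noise affect this.

Our exponents are large, and we make no claim that the algorithm is practical as it stands. The exponents of $1/\beta$ in Theorems 4.5 and 4.6 do not match. The lower bound uses dependent noise, so a polynomial dependence on $1/\beta$ may be possible for independent noise. Finite-sample bounds for the full matrix identified in Theorem 4.3 also remain open.

## 7 Supplementary material

Sections 7.3–7.6 prove the finite-sample results and do not depend on Sections 7.1–7.2.

### 7.1 Proof of Theorem 4.1

The two models have the same $\nu$. Fix $j$ and put $f(s)=e^{sM}e_j$. The vectors $f(s)$ and $f'(s)$ are either independent for all $s$ or dependent for all $s$. We claim that
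$$Nf(s)\in\operatorname{span}\big(f(s),f'(s)\big)\quad\text{for all } s\in\mathbb R. \tag{8}$$

Suppose that this fails at some $s_0>0$. Take $r_0\ne0$ in the support of $\lambda_j$, and let $P$ be the image of a small neighborhood of $(r_0,s_0)$ under $(r,s)\mapsto rf(s)$. Then $P$ is an embedded surface, or an open interval of the $j$th axis, with tangent space $\operatorname{span}(f,f')$. Formula (4) for the first model gives $\nu(P)>0$.

If the neighborhood is small enough, the vector field $x\mapsto Nx$ is nowhere tangent to $P$. The times at which a trajectory $e^{sN}x$ lies in $P$ are then isolated, hence countable. Formula (4) for the second model and Fubini's theorem give $\nu(P)=0$, a contradiction.

So (8) holds for $s>0$, and for all $s$ by analyticity. Setting $s=0$ and then exchanging the two models proves the theorem. ∎

### 7.2 Proof of Theorem 4.3

**Part (a).** By (5), each of the flows $e^{sM}$ and $e^{sN}$ preserves the $\nu$-mass of a set for as long as the set stays off the axes.

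Fix $j$ such that $e_j$ is not an eigenvector of $M$. Let $f(s)=e^{sM}e_j$ and $E_j=\operatorname{span}\{f(s):s\in\mathbb R\}$. By (8),
$$Nf=pf+qf'$$
for real analytic functions $p,q$ on $\mathbb R$. We show that $N$ is a multiple of $M$ on $E_j$.

*Step 1: either this holds, or $\lambda_j$ is stable.* Choose $s_1>0$ such that $(r,s)\mapsto rf(s)$ is injective on $(\mathbb R\setminus\{0\})\times(-s_1,s_1)$ and meets the axes only at $s=0$. Let $I_-=(-s_1,0)$ and $I_+=(0,s_1)$.

In the coordinates $(r,s)$, the flow of $M$ is translation in $s$. So over $I_\pm$ the measure $\nu$ has the form $\mu_\pm(dr)\,ds$, where $\mu_\pm$ are Lévy measures on the line. Applying (5) with time $s_1$ to sets $B\times I_-$ gives $\mu_+=\mu_-+\lambda_j$.

The flow of $N$ is generated by $p(s)r\,\partial_r+q(s)\,\partial_s$. Test its invariance against products $F(r)G(s)$ of smooth compactly supported functions, and integrate by parts in $s$. This gives
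$$p(s)\int rF'(r)\,\mu_\pm(dr)=q'(s)\int F\,d\mu_\pm\qquad(s\in I_\pm).$$
Since $\mu_+\neq0$, we get $q'=ap$ on $I_+$ for some constant $a$, and hence on $\mathbb R$. If $p\equiv0$, then $q$ is constant and $N=qM$ on $E_j$, as desired.

Suppose that $p\not\equiv0$. Then $-(r\mu_\pm)'=a\mu_\pm$ in the sense of distributions. So on each half-line, $\mu_\pm$ has a density proportional to $|r|^{-1-a}$. As $\mu_+$ is a nonzero Lévy measure, $0<a<2$. Thus $\lambda_j=\mu_+-\mu_-$ is $a$-stable and $q$ is not constant. The next two steps produce a resonant pair in this case.

*Step 2: the spectrum.* The argument follows Lie's classification of finite-dimensional algebras of vector fields on the line. Let $V$ be the complex span of the coordinate functions of $f$. Its dimension is $k=\dim E_j\ge2$. For an analytic function $h:\mathbb R\to\mathbb C$, put $\mathcal D_hF=hF'+h'F/a$, and let
$$\mathcal Q=\{h:\mathcal D_hV\subseteq V\}.$$
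The space $\mathcal Q$ contains $1$ and $q$. It is finite-dimensional, because $\mathcal D_hf=0$ forces $h=0$. It is closed under differentiation, because $\mathcal D_{h'}=\partial\mathcal D_h-\mathcal D_h\partial$.

Hence both $V$ and $\mathcal Q$ are spanned by functions $s^le^{zs}$, and with each such function they contain those with smaller $l$. The exponents $z$ of $V$ are the eigenvalues of $M$ on $E_j$, so they are nonzero.

It follows that $\mathcal D_s$ raises the degree $l$, so the function $s$ is not in $\mathcal Q$. Since $q$ is not constant, $e^{\omega s}\in\mathcal Q$ for some complex $\omega\ne0$. We have
$$\mathcal D_{e^{\omega s}}(s^le^{zs})=\big((z+\omega/a)s^l+ls^{l-1}\big)e^{(z+\omega)s}.$$
Apply this repeatedly to $e^{zs}\in V$. As $V$ is finite-dimensional, the chain $z,z+\omega,\dots$ must reach $-\omega/a$. So the exponents of $V$ form an initial segment of the sequence $-\omega(l+1/a)$, $l=0,1,\dots$.

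If some $se^{zs}$ were in $V$, the same iteration would give $se^{-\omega s/a}\in V$. One more step would give the exponent $\omega-\omega/a$, which is not in the sequence. So there are $k$ simple exponents. Their sum is the trace of $M$ on $E_j$, which determines $\omega$ and shows that $\omega>0$. Finally,
$$\mathcal D_{se^{\omega s}}e^{-\omega s/a}=a^{-1}e^{(\omega-\omega/a)s}\notin V.$$
We conclude that $\mathcal Q=\operatorname{span}(1,e^{\omega s})$.

Thus $q=q_0+q_1e^{\omega s}$ with $q_1\ne0$. Also $f(s)=e^{-\omega s/a}\gamma(e^{-\omega s})$, where $\gamma(y)=\sum_{l<k}y^lv_l$ and the $v_l$ are nonzero eigenvectors of $M$ with eigenvalues $-\omega(l+1/a)$.

*Step 3: the partner.* Substituting into $Nf=\mathcal D_qf$ gives the polynomial identity
$$N\gamma(y)=-\frac{q_0\omega}a\gamma(y)-\omega(q_0y+q_1)\gamma'(y).$$
At $y=0$ it shows that $v_0$ is not an eigenvector of $N$. By Theorem 4.1, $v_0$ therefore lies on no axis.

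For an interval $I$, let $H(I)=\{r\gamma(y):r\ne0,\ y\in I\}$. The flow of $N$ moves the parameter $y$ with velocity $-\omega(q_0y+q_1)$, which is nonzero near $y=0$. So for small $y_1>0$, this flow, run forward or backward, carries $H((0,y_1))$ into $H((-\infty,0))$ without meeting an axis.

The first set has positive $\nu$-mass, because it contains $rf(s)$ for all $r\neq0$ and large $s$. Hence so does the second. The second set is invariant under all $e^{sM}$, so by (4) it has positive $\rho$-mass. It therefore contains some $e_i$, and $i\ne j$.

Now $E_i=E_j$, and $N$ is not a multiple of $M$ on this space. Steps 1 and 2, applied to $i$, show that $\lambda_i$ is stable. Its index is again $a$, because the two eigenvalues on $E_j$ closest to zero have ratio $1+a$. So $i$ and $j$ form a resonant pair, contrary to the hypothesis.

*Conclusion.* We have shown that $N=c_jM$ on $E_j$. If $e_j$ is an eigenvector of $M$, the same holds on $E_j=\mathbb Re_j$ by Theorem 4.1. Both matrices are Hurwitz, so $c_j>0$. Hence $N=M\operatorname{diag}(c_1,\dots,c_d)$.

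Since $Me_j\in E_j$, we also have $NMe_j=c_jM^2e_j$. Cancelling $M$ on the left gives $c_iM_{ij}=c_jM_{ij}$ for all $i$. So $c_i=c_j$ along every edge.

**Part (b).** Let $\gamma(y)\in\mathbb R^d$ be the vector of Lagrange polynomials for the points $1,\dots,d$, so that $\gamma(j)=e_j$. Its coordinates form a basis of the polynomials of degree less than $d$. For $z\in(1,2)$ we can therefore define $M_z$ by
$$M_z\gamma(y)=-\gamma(y)/a-(y-z)\gamma'(y).$$
The eigenvalues of $M_z$ are $-(l+1/a)$ for $0\le l<d$, and
$$e^{sM_z}e_j=e^{-s/a}\,\gamma\big(z+e^{-s}(j-z)\big).$$
The off-diagonal entries $(z-j)\gamma_i'(j)$ are nonzero, because the roots of $\gamma_i$ are simple. The matrices $M_z$ are distinct and have the same nonzero trace, so no two are proportional.

Take independent symmetric stable noise with
$$\kappa(t)=(d-1)(z-1)|t_1|^a+\sum_{j\ge2}(j-z)|t_j|^a.$$
Substituting $y=z+e^{-s}(j-z)$ in the $j$th term of (4) gives
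$$\Psi(t)=(d-1)\int_1^z|\langle t,\gamma(y)\rangle|^ady+\sum_{j\ge2}\int_z^j|\langle t,\gamma(y)\rangle|^ady=\sum_{j\ge2}\int_1^j|\langle t,\gamma(y)\rangle|^ady.$$
By symmetry $\varphi=e^{-\Psi}$, and this does not depend on $z$. ∎

**Remark.** The same matrices answer the question in [13, §3.5], which concerns the cumulants of orders $2$ and $r\ge3$. Take $d=2$, set $a=r$ in the definition of $M_z$, and let the two noise cumulants of order $r$ be $z-1$ and $2-z$. The same substitution shows that the stationary cumulant tensor is $\int_1^2\gamma(y)^{\otimes r}dy$ for every $z$. Moreover, for
$$M_z=\begin{pmatrix}1-z-\frac1r&2-z\\ z-1&z-2-\frac1r\end{pmatrix},\qquad \Sigma=\begin{pmatrix}r+2&r\\ r&r+2\end{pmatrix},$$
the matrix $-(M_z\Sigma+\Sigma M_z^\top)$ is diagonal for all $z$ and positive definite near $z=3/2$. With this noise covariance, the stationary covariance is $\Sigma$. So identification from these two cumulants can fail on a connected graph, for every $r\ge3$.

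### 7.3 Proof of Theorem 4.4

We use the elementary bounds
$$w(y)\le\min(1,y^{-6}),\qquad \tfrac17\min(y^2,1)\le1-\Big|\frac{\sin y}y\Big|\le1-w(y)\le y^2.$$
By (A1), every row of $M$ has at most $D$ nonzero entries and $\ell_1$ norm at most $D$. Note also that $\Lambda\ge32$ and $1/\alpha\le K\le\Lambda$.

**Part (a).** Let $x=re^{sM}e_j$, with $1/R\le|r|\le R$ and $0\le s\le s_0:=\theta^5/(2DR)$. The exponential series gives
$$\|e^{sM}e_j-e_j\|_\infty\le2Ds,\qquad |\langle b,e^{sM}e_j\rangle|\le s|\sigma|+(Ds)^2.$$
Hence $|x_j|\ge1/(2R)$, $|\langle b,x\rangle|\le\theta^{10}/2$, and $|x_k|\le\theta^5$ for $k\ne j$. It follows that
$$g_S(x)\ge(28R^2)^{-4}\big(1-\tfrac14-|S|\theta^4\big)\ge cR^{-8}.$$
Since $g_S\ge0$ everywhere, (4) and (A2) give
$$T(S)\ge cR^{-9}s_0\ge c\Lambda^{-10}\theta^5.$$
This is at least $6\theta^{11/2}$ when $C_0$ is large.

Part (b) needs two lemmas. Write $\pi(z)=\max(z^{-\alpha},z^{-2})$.

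**Lemma 7.1.** *For all $k$ and $z>0$,*
$$\int\min(x_k^2,1)\,d\nu\le7R,\qquad \nu(|x_k|\ge z)\le32R\,\pi(z).$$

*Proof.* Averaging (2) over $t\in[0,u]$ gives
$$\int\Big(1-\frac{\sin ux_k}{ux_k}\Big)d\nu\le\sup_{0\le t\le u}\Psi(te_k).$$
The choice $u=1$ proves the first claim. By (A3) and (3), $\Psi(te_k)\le4R\max(|t|^\alpha,t^2)$ for all $t$. For $u=2/z$ the integrand is at least $1/2$ on $\{|x_k|\ge z\}$, which proves the second claim. ∎

The next lemma says that the part of a slab that the flow crosses quickly has small mass. It makes no assumption on the dependence structure of the noise.

**Lemma 7.2.** *Let $b$ be a probe, let $0<\tau\le v\le1$, and put $q=\lceil\log_2(8K\tau^{-1-1/\alpha})\rceil$. Then the set*
$$A=\{x:|\langle b,x\rangle|\le\tau,\ |\langle b,Mx\rangle|\ge v\}$$
*satisfies $\nu(A)\le CRK^3q\,\tau/v^3$.*

*Proof.* Let $h(x)=\sup_{l\ge0}K^{-l}|\langle b,M^lx\rangle|$. The vector $(M^\top)^lb$ has at most $2D^l$ nonzero entries and $\ell_1$ norm at most $D^l$. Also $K/D\ge(2D)^{1/\alpha}$. So if $h(x)>z$, then $|x_k|>z(2D)^{l/\alpha}$ for some $l$ and some $k$ in the support of that vector. By Lemma 7.1,
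$$\nu(h>z)\le\sum_{l\ge0}2D^l\cdot32R\,(2D)^{-l}\pi(z)=128R\,\pi(z). \tag{9}$$

Put $F_x(s)=\langle b,e^{-sM}x\rangle$, and let $\ell(x)$ be the Lebesgue measure of the set
$$\{s\in[0,1/K]:|F_x(s)|\le\tau,\ |F_x'(s)|\ge v\}.$$
These are the times at which $x\in e^{sM}A$. By (5) and Fubini's theorem,
$$\nu(A)\le K\int_0^{1/K}\nu(e^{sM}A)\,ds=K\int\ell(x)\,\nu(dx). \tag{10}$$
We bound $\ell(x)$ in three ranges of $h(x)$.

*If $h(x)\le v/(3K)$,* then $|F_x'|\le eKh(x)<v$ on $[0,1/K]$. So $\ell(x)=0$.

*If $h(x)>\tau^{-1/\alpha}$,* we use $\ell(x)\le1/K$. By (9), these points contribute at most $128R\tau$ to (10).

*In the remaining range,* let $P$ be the Taylor polynomial of $F_x$ at 0 of degree $q$. On $[0,1/K]$, both $|F_x-P|$ and $|F_x'-P'|$ are at most
$$Kh(x)\sum_{l\ge q}\frac1{l!}\le4K\tau^{-1/\alpha}2^{-q}\le\frac\tau2.$$
So $|P|\le2\tau$ and $|P'|\ge v/2$ at the times counted by $\ell(x)$. Split $[0,1/K]$ into at most $q$ intervals on which $P$ is monotone. In each of them, these times have measure at most $8\tau/v$. Thus $\ell(x)\le8q\tau/v$. By (9), this range has $\nu$-mass at most $128R(3K/v)^2$.

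Inserting the three bounds into (10) proves the lemma. ∎

**Part (b).** Let $\eta=\epsilon\beta^2/2$, and let $S^*$ be the support of $M^\top b$ with $j$ removed. Then $|S^*|\le2D$. Suppose that one of the following holds:

- $|x_j|<\theta$;
- $|\langle b,x\rangle|>\theta^9$;
- $|x_k|>\theta^2$ for some $k\in S^*$.

Then $g_{S^*}(x)\le\theta^6\min(x_j^2,1)$. By Lemma 7.1, such points contribute at most $7R\theta^6$ to $T(S^*)$.

At every other point, $g_{S^*}\le1$ and $|\langle b,x\rangle|\le\theta^9$. Since $\theta\le\eta/(2D)$, we also have
$$|\langle b,Mx\rangle|\ge\eta\theta-D\theta^2\ge\eta\theta/2.$$
Apply Lemma 7.2 with $\tau=\theta^9$ and $v=\eta\theta/2$. Here $q\le CC_0\Lambda^2$ and $RK^3\eta^{-3}\le8\Lambda^6$. Therefore
$$T(S^*)\le CC_0\Lambda^8\theta^6,$$
where $C$ does not depend on $C_0$. This is at most $\theta^{11/2}$ when $C_0$ is large. ∎

### 7.4 Proof of Theorem 4.5

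For large $C_0$ we have $m\le CC_0\Lambda^2\le1/\theta$.

*Accuracy of the scores.* At most $\Lambda^{O(1)}d^{m+3}$ triples $(j,b,S)$ can occur in any run of Algorithm 2. We show that, with probability at least $1-\delta$, all of them satisfy
$$|\hat T(S)-T(S)|\le\frac{\zeta}{4D}. \tag{11}$$
This covers the adaptive choices of the algorithm. Draw the copies of $W$ once, independently of the data, and reuse them for all triples, assigning them to the elements of $S$ in increasing order.

Every frequency $\xi$ in (7) has at most $m+3$ nonzero entries, and $\|\xi\|_1\le7\theta^{-10}$. By (A3) and (3), $\sqrt{\Psi(te_k)}\le\sqrt R\,(1+|t|)$. Applying (3) again gives
$$0\le\Psi(\xi)\le R\,(m+3+\|\xi\|_1)^2\le64R\theta^{-20}=:B.$$

Put $\zeta'=\zeta/(128D)$. Both $B$ and $1/\zeta'$ are $\Lambda^{O(1)}$. By Hoeffding's inequality and a union bound, $J=\Lambda^{O(1)}\log(d/\delta)$ draws bring every average of $\Psi(\xi_p)$ within $\zeta'$ of its mean, with probability at least $1-\delta/2$.

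Condition on these draws. They determine at most $\Lambda^{O(1)}Jd^{m+3}$ frequencies. By Hoeffding's inequality again, $n\ge e^{2B}\Lambda^{O(1)}\log(d/\delta)$ snapshots give $|\hat\varphi-\varphi|\le\zeta'e^{-B}/2$ at all of them, with probability at least $1-\delta/2$. Since $|\varphi|\ge e^{-B}$ there, $-\log|\hat\varphi|$ is within $\zeta'$ of $\Psi$.

The coefficients in (7) have total modulus 16. So the error of $\hat T$ is at most $32\zeta'$, which is (11).

*Correctness of Slab-Test.* If $|\sigma|\le\theta^5$, then Theorem 4.4(a) and (11) show that the test returns *flat*.

Now let $|\sigma|\ge\epsilon\beta^2/2$, and take $S^*$ from Theorem 4.4(b). The score is non-increasing in $S$. For numbers $u_k\in[0,1]$ we have $1-\prod u_k\le\sum(1-u_k)$. Hence
$$T(S)-\zeta\le T(S)-T(S\cup S^*)\le\sum_{k\in S^*\setminus S}\big[T(S)-T(S\cup\{k\})\big].$$
Let $G=\max(T(S)-\zeta,0)$. If $G>0$, some index lowers $T$ by at least $G/(2D)$. By (11), the chosen index is within $\zeta/(2D)$ of the best one. So each round replaces $G$ by at most
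$$\Big(1-\frac1{2D}\Big)G+\frac\zeta{2D}.$$
Initially $G\le7R$ by Lemma 7.1, so $G\le2\zeta$ after $m$ rounds. If the indices run out earlier, then $S\supseteq S^*$ and $G=0$. In both cases $\hat T(S)\le4\zeta$, and the test returns *steep*.

*Correctness of Learn-Graph.* The slope of $e_i$ at $j$ is either zero or at least $\beta$ in modulus. So the reported graph is exact.

For two edges $j\to i$ and $j\to k$, let $y^*=M_{ij}/M_{kj}$, which lies in $[-1/\beta,1/\beta]$. The probe with parameter $y$ has slope $\frac\beta2M_{kj}(y^*-y)$. Some grid point is within $\theta^5$ of $y^*$, and its test returns *flat*. Every grid point with $|y-y^*|\ge\epsilon$ returns *steep*.

*Running time.* There are at most $\Delta d$ edges, hence at most $\Delta d^2$ pairs of edges with a common tail. (The algorithm may stop if it finds more than $\Delta d$ edges.) So it runs $\Lambda^{O(1)}d^2$ tests. Each test evaluates $O(md)$ scores, and each score costs $O(Jnm)$ operations. ∎

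### 7.5 Proof of Theorem 4.6

*Two models on two nodes.* Let $M_0=-I$ and $M_1=-I+\beta e_2e_1^\top$. Both noises will be symmetric, so that $\varphi=e^{-\Psi}$. For model 0, take
$$\kappa_0(t)=\|t\|^2+\|t\|+\sum_{k=1}^2(1-\cos t_k).$$
By (4),
$$\Psi_0(t)=\tfrac12\|t\|^2+\|t\|+\phi(t_1)+\phi(t_2),\qquad \phi(y)=\int_0^1(1-\cos yr)\,\frac{dr}r.$$

Fix a smooth radial function $\chi$ that equals 1 on the unit disc and vanishes outside the disc of radius 2. For $U\ge1$, put $h(t)=\chi(t/U)\,t_2\,\phi'(t_1)$. For model 1, take
$$\kappa_1(t)=\Big[\|t\|^2-\beta t_1t_2\Big]+\Big[\|t\|-\beta\frac{t_1t_2}{\|t\|}-\beta h(t)\Big]+\sum_{k=1}^2(1-\cos t_k).$$

*The function $\kappa_1$ defines a Lévy process.* The first bracket is a positive definite quadratic form. The function $h$ is smooth, even and compactly supported, and $h(0)=0$. Hence $-h(t)=\int(1-\cos\langle t,x\rangle)\check h(x)\,dx$, where $\check h$ is its inverse Fourier transform.

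The function $\phi'$ and all its derivatives are bounded by 1. So the third derivatives of $h$ are $O(U)$, and they are supported on a set of area $O(U^2)$. This gives $|\check h(x)|\le CU^3\|x\|^{-3}$.

By integration in polar coordinates, the second bracket equals
$$\int(1-\cos\langle t,x\rangle)\Big(\frac1{2\pi\|x\|^3}-\frac{3\beta x_1x_2}{2\pi\|x\|^5}+\beta\check h(x)\Big)dx.$$
Choose $U=c\beta^{-1/3}$ with $c$ small, and then $\beta_0$ small. The density in parentheses then lies between $0$ and $\|x\|^{-3}$. So model 1 is well defined.

*The two laws are close.* For $0<\|t\|\le U$ we have $\kappa_1(t)=-\langle M_1^\top t,\nabla\Psi_0(t)\rangle$. The flow $e^{sM_1^\top}$ decreases norms. So (4) gives $\Psi_1=\Psi_0$ on the disc of radius $U$.

In particular, both models satisfy $\Psi(te_k)\le2|t|$ for $|t|\le1$. Both have $\lambda_k=(\delta_1+\delta_{-1})/2$. So both lie in $\mathcal C(1,\beta,2,1)$.

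The first bracket alone contributes $\|t\|^2/2$ to $\Psi_1$. Thus both cfs lie between $0$ and $e^{-\|t\|^2/2}$. By Fourier inversion, the two densities differ by at most $e^{-U^2/2}$ everywhere. The averaging argument of Lemma 7.1, applied to $1-\varphi\le\Psi$, gives $P(|X_k|\ge z)\le8/z$ for $z\ge2$ in both models.

Split the plane at the square $[-z,z]^2$ with $z=2e^{U^2/6}$. The total variation distance between the two laws is then at most
$$p:=Ce^{-U^2/6},$$
and $p\le1/2$ if $\beta_0$ is small.

*Many blocks.* Take $k=\lfloor d/2\rfloor$ independent blocks, each following model 0 or model 1 according to a fair coin. If $d$ is odd, add an independent copy of the first coordinate of model 0. Recovering the graph means recovering all the coins.

Write the two laws as $(1-p)Q+pQ_0$ and $(1-p)Q+pQ_1$. Tell the estimator which observations of each block were drawn from $Q$. If all $n$ observations of some block were drawn from $Q$, the estimator fails with conditional probability at least $1/2$.

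The probability that there is no such block is at most $\exp(-k(1-p)^n)$. For success probability $2/3$, this must be at least $1/3$. Since $(1-p)^n\ge e^{-2pn}$, we obtain
$$n\ge\frac{\log(k/\log3)}{2p}\ge c\,e^{U^2/6}\log d.$$
Substituting $U=c\beta^{-1/3}$ and decreasing $c$ and $\beta_0$ proves the theorem. ∎

### 7.6 Proof of Theorem 4.7

By (4), $\nu$ is $a$-stable. Let $\Psi_\nu$ be the integral term in (2). It is homogeneous of degree $a$, while the Gaussian term is homogeneous of degree 2. So for every $u>0$,
$$\Psi_\nu(\xi)=\frac{4\Psi(u\xi)-\Psi(2u\xi)}{(4-2^a)\,u^a}. \tag{12}$$
Identity (7) also holds with $\Psi_\nu$ in place of $\Psi$. Define the modified estimate $\hat T$ by substituting $-\log|\hat\varphi|$ into (12), with
$$u=\frac{\theta^{10}}{14}\big(R(m+3)^2\big)^{-1/\alpha}=\Lambda^{-O(1/\alpha)}.$$

Since $0\le\Psi_\nu\le\Psi$, the bound on the averaging error in Section 7.4 is unchanged.

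Every coordinate of $2u\xi$ has modulus at most $(R(m+3)^2)^{-1/\alpha}$. By (A3) and (3), both $\Psi(u\xi)$ and $\Psi(2u\xi)$ are at most 1. Since $4-2^a\ge2-a$ and $u^a\ge u^2$, it suffices to estimate these two values within $(2-a)u^2\zeta'/5$.

As $|\varphi|\ge1/e$ at these frequencies, Hoeffding's inequality and the same union bound achieve this with $(2-a)^{-2}\Lambda^{O(1/\alpha)}\log(d/\delta)$ snapshots. So (11) holds, and the rest of Section 7.4 applies unchanged. ∎
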